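\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Restricted Additive Chores: A Short Proof of\\
EFX and MMS within Twice the Optimal Social Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that tasks are shared among workers, and each worker either does
not mind a task or bears its full inherent cost. For these
\emph{restricted additive} costs, Lin, Wu and Zhou proved that some
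allocation is EFX, MMS and within a factor $2$ of the optimal social cost,
and that the factor is tight. We give a shorter proof of their theorem.
For fairness alone no special algorithm is needed: one exchange between two
agents shows that every Leximin++ allocation of a restricted instance is
EFX, and the same inequality shows that it is MMS. For the full theorem, we
apply this rule to the chores that everybody minds, sort the bundles, and
make one pass of swaps. Each agent then pays at most the cost of an initial
bundle, and each initial bundle is charged at most twice.
\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of indivisible tasks has to be
divided among $n$ agents who may disagree about their costs. One would like
the division to be fair to each agent and cheap for the group.

\paragraph{EFX and MMS Allocations for Chores.}
Envy-freeness up to any item (EFX)~\cite{CKMPSW19} asks that an agent who
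drops any one of her chores envies nobody. The maximin share
(MMS)~\cite{Budish11} guarantee asks that she pays no more than she would
by dividing the chores herself and taking the worst part. Under general
additive costs, either requirement can be impossible to
meet~\cite{HT26,ARSW17}.

\paragraph{Restricted Additive Functions.}
In the restricted setting, an item $e$ costs each agent either $0$ or a
common amount $c(e)$. Lin, Wu and Zhou~\cite{LWZ26} showed that here the
two requirements can always be met together.

\paragraph{Efficiency.}
In this setting EFX can conflict with Pareto optimality, and hence with
minimum social cost~\cite{TWYZ25,LWZ26}. The allocation of~\cite{LWZ26}
loses at most a factor $2$ in social cost, which is best possible.

\subsection{Discussion on Existing Algorithms}

The only earlier proof that we know of is the original one~\cite{LWZ26}.
Let $M^+$ be the set of items with positive cost to all agents. The first
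phase of that algorithm rebalances an MMS partition of $M^+$ until it is
EFX. (The authors note that a Leximin++ partition of $M^+$ would also
serve.) In the second phase the bundles have no owners. Each agent puts her
remaining zero-cost items into the bundle she finds cheapest, and the last
agent to modify each bundle is recorded. The third phase uses these records
to match bundles to agents. Fairness is proved in their Lemmas~3.3--3.5.
Efficiency takes a further argument, their Lemmas~4.2 and~4.3. It splits
the agents into three classes by how often their bundles were modified,
compares the sizes of two classes, and uses envy-freeness to bound the cost
of one class by the bundles of the other.

Two observations let us shorten this. The first removes the need for phases
when only fairness is asked for.

\begin{observation}\label{obs:strip}
In a restricted instance, once the zero-cost items of agent $i$ are removed
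from a bundle, nobody finds the remainder more costly than $i$ does.
\end{observation}

The second concerns the order of the bundles. If the bundles of $M^+$ are
handed out from cheapest to most costly, then agent $k$ has no reason to
trade with a later agent. She therefore still holds the $k$-th bundle when
her turn comes, and its cost bounds what both parties to her trade pay.

\subsection{Our Results}

We reprove the main result of~\cite{LWZ26} in full. The proof uses no
outside results.

\medskip\noindent
\textbf{Main Result} (Theorems~\ref{thm:fair} and~\ref{thm:main})\textbf{.}
\emph{For restricted additive costs, every Leximin++ allocation is EFX and
MMS. Moreover, an algorithm computes an allocation that is EFX and MMS and
has at most twice the optimal social cost. For every $n\ge2$, the factor
$2$ cannot be lowered.}

\medskip
The first statement appears to be new. Its proof has no cases and does not
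single out $M^+$. For the second, we keep two ideas of~\cite{LWZ26}: divide
$M^+$ first, and let each agent add her zero-cost items to a bundle she
finds cheapest. Indeed, our output is one that their last two phases could
produce from the same partition under suitable tie-breaking. The gain is in
the analysis. With the bundles sorted, the single
inequality~\eqref{eq:charge} gives both MMS and the factor $2$. The
matching phase, the three classes and both efficiency lemmas are no longer
needed. The lower bound is the two-agent example of~\cite{TWYZ25,LWZ26},
written for $n$ agents.

As in~\cite{LWZ26}, the algorithm does not run in polynomial time; exact
MMS is NP-hard already for identical agents. Section~\ref{sec:poly} records
a polynomial-time variant with an approximate MMS guarantee.

\subsection{Other Related Works}

\paragraph{Lexicographic Rules.}
Leximin++ is due to Plaut and Roughgarden~\cite{PR20}, who used it to find
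EFX allocations of goods under identical valuations. Chen and
Liu~\cite{CL20} extended this to chores, again under identical valuations.
For binary costs and weighted agents, Lin, Wu and Zhou~\cite{LWZ26b} use a
different lexicographic potential. It minimizes social cost first, and so
cannot give EFX on all restricted instances.

\paragraph{Chore Swaps.}
Both of our exchanges are relatives of the chore swap of Garg, Murhekar and
Qin~\cite{GMQ25}, in which an agent takes over another agent's bundle and
hands back one costly chore. Making such swaps in a single ordered pass is
an idea from~\cite{GMQ25,GM25}, where it yields approximate EFX. We hand
back a set of chores, and use the order to bound the social cost.

\section{Preliminary}

Let $N=[n]=\{1,\dots,n\}$ be the agents and $M$ a finite set of items.
Agent $i$ has an additive cost function $c_i$. An \emph{allocation}
$\bX=(X_1,\dots,X_n)$ is an ordered partition of $M$ into possibly empty
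bundles, with $X_i$ going to agent $i$. We write $S-e$ for
$S\setminus\{e\}$.

\begin{definition}[Restricted Instance]
An instance is restricted if there is a non-negative additive function $c$
with $c_i(e)\in\{0,c(e)\}$ for all $i\in N$ and $e\in M$.
\end{definition}

\begin{definition}[EFX]
An allocation $\bX$ is EFX if $c_i(X_i-e)\le c_i(X_j)$ for all $i,j\in N$
and all $e\in X_i$, including those with $c_i(e)=0$.
\end{definition}

\begin{definition}[MMS]
For $S\subseteq M$, let $\MMS_i(S)$ be the minimum of $\max_k c_i(P_k)$
over all partitions $(P_1,\dots,P_n)$ of $S$, and let $\MMS_i=\MMS_i(M)$.
An allocation $\bX$ is $\alpha$-MMS if $c_i(X_i)\le\alpha\cdot\MMS_i$ for
all $i$, and MMS if this holds with $\alpha=1$.
\end{definition}

\begin{definition}[Social Cost]
We write $sc(\bX)=\sum_{i\in N}c_i(X_i)$, and $\OPT$ for the minimum of
$sc$ over all allocations.
\end{definition}

From now on all instances are restricted. Let $M_i^0=\{e\in M:c_i(e)=0\}$
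and $M^+=M\setminus\bigcup_i M_i^0$. Every agent has cost function $c$ on
$M^+$, and every other item is free for somebody, so $\OPT=c(M^+)$.
Observation~\ref{obs:strip} is the inequality
\begin{equation}\label{eq:strip}
  c_j(S\setminus M_i^0)\;\le\;c(S\setminus M_i^0)\;=\;c_i(S)
  \qquad\text{for all } i,j\in N \text{ and } S\subseteq M.
\end{equation}

\section{EFX and MMS Allocations}

\begin{theorem}\label{thm:fair}
Every Leximin++ allocation of a restricted instance is EFX and MMS.
\end{theorem}

\subsection{Description of the Rule}

The \emph{score} of agent $i$ in $\bX$ is the pair $(c_i(X_i),|X_i|)$.
Scores are compared by cost first and by size second. An allocation is
\emph{Leximin++} if its list of scores, sorted from largest to smallest, is
lexicographically smallest among all allocations. There are finitely many
allocations, so one can be found by enumeration. In particular, it
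minimizes the largest cost paid by any agent.

\subsection{Fairness Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Let $\bX$ be a Leximin++ allocation.

\emph{MMS.} Fix $i$ and a partition $(P_1,\dots,P_n)$ of $M$ attaining
$\MMS_i$. Give $P_i\cup M_i^0$ to agent $i$, and $P_j\setminus M_i^0$ to
each $j\ne i$. By~\eqref{eq:strip}, nobody pays more than $\MMS_i$. Since
$\bX$ minimizes the largest cost, $c_i(X_i)\le\MMS_i$.

\emph{EFX.} Suppose that $c_i(X_i-e)>c_i(X_j)$ for some $e\in X_i$, so that
$j\neq i$. Replace the bundles of these two agents by
\[
  Y_j=(X_i-e)\setminus M_i^0
  \qquad\text{and}\qquad
  Y_i=X_j\cup(X_i\setminus Y_j).
\]
Then $c_i(Y_i)=c_i(X_j)+c_i(e)<c_i(X_i)$. Also $c_j(Y_j)\le c_i(X_i)$
by~\eqref{eq:strip}, and $|Y_j|<|X_i|$. Thus both new scores are strictly
below the old score of $i$. The larger of the two agents' scores has
dropped and no other score has changed, so the sorted list is
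lexicographically smaller. This contradicts the choice of $\bX$.
\end{proof}

\paragraph{Remark.}
The rule alone does not give the factor $2$. Take one item $g$ of cost $2$
to everybody and, for each agent, $n-1$ items that are free for her and
cost $1$ to the others. The largest score is at least $(2,1)$. This is
attained when the holder of $g$ passes one of her free items to each other
agent and the others keep their own. So in a Leximin++ allocation the
holder of $g$ holds nothing else, and the social cost is at least $n+1$,
while $\OPT=2$. This is why the next section applies the rule to $M^+$
only.

\section{Efficiency Guarantee}

\begin{theorem}\label{thm:main}
On every restricted instance, Algorithm~\ref{alg:main} returns an
allocation $\bX$ that is EFX and MMS and satisfies $sc(\bX)\le2\cdot\OPT$.
For every $n\ge2$ and $\rho<2$, there is a restricted instance with $n$
agents in which every EFX allocation has social cost greater than
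$\rho\cdot\OPT$.
\end{theorem}

\begin{algorithm}[htb]
\caption{One Pass of Swaps}\label{alg:main}
\KwIn{A restricted instance}
Let $\bB$ be a Leximin++ allocation of $M^+$, with its bundles renumbered
so that $c(B_1)\le\dots\le c(B_n)$\;
$X_i\gets B_i$ for all $i\in N$\;
\For{$k=1,\dots,n$}{
  Choose $j\in[k]$ minimizing $c_k(X_j)$\;
  Agents $k$ and $j$ swap bundles (nothing moves if $j=k$)\;
  Add all unallocated items of $M_k^0$ to $X_k$\;
}
\KwOut{$\bX$}
\end{algorithm}

\subsection{Lower Bound}

Take an item $g$ of cost $1+\epsilon$ to everybody, where $\epsilon>0$, and
items $e_1,\dots,e_n$, where $e_i$ is free for agent $i$ and costs $1$ to
the others. Then $\OPT=1+\epsilon$. Let $i$ hold $g$ in an EFX allocation.
If she also held $e_i$, the other $n-1$ agents would share at most $n-1$
items. One of their bundles would then cost her at most $1<c_i(X_i-e_i)$,
violating EFX. So somebody else pays for $e_i$, and the social cost is at
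least $2+\epsilon$. This exceeds $\rho\cdot\OPT$ when $\epsilon$ is small
enough. \qed

\subsection{Upper Bound}\label{sec:upper}

The agents are identical on $M^+$. Hence Theorem~\ref{thm:fair}, applied to
$M^+$, gives for all $i,k,l\in[n]$ and $e\in B_k$
\begin{equation}\label{eq:base}
  c(B_k-e)\le c(B_l)
  \qquad\text{and}\qquad
  c(B_k)\le\MMS_i(M^+)\le\MMS_i .
\end{equation}

The loop allocates every item outside $M^+$. During the loop, bundles
change hands and grow, but never lose items. Say that round $k$
\emph{involves} agent $k$ and the agent $j\le k$ whom she chooses. At the
start of round $k$, agents $k,\dots,n$ have not been involved, so they
still hold $B_k,\dots,B_n$.

Fix an agent $i$, and let $k=r(i)$ be the last round that involves her.
\begin{itemize}
\item If $i=k$, she took the cheapest of the first $k$ bundles, one of
  which was $B_k$. It cost her at most $c(B_k)\le\dots\le c(B_n)$, so it
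  was her cheapest among all $n$ bundles. She added only items that are
  free for her, and the other bundles have only grown since. Hence she
  envies nobody at the end.
\item If $i\ne k$, her final bundle is exactly $B_k$. Every final bundle
  $X_h$ contains some $B_l$, so~\eqref{eq:base} gives
  $c_i(X_i-e)\le c(B_l)\le c_i(X_h)$ for all $e\in X_i$.
\end{itemize}
Thus $\bX$ is EFX, and in both cases
\begin{equation}\label{eq:charge}
  c_i(X_i)\le c(B_{r(i)}).
\end{equation}
By~\eqref{eq:base}, this shows that $\bX$ is MMS. Since a round involves at
most two agents, it also shows that
\[
  sc(\bX)\le\sum_{i\in N}c(B_{r(i)})\le2\sum_{k=1}^n c(B_k)=2\cdot\OPT .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Polynomial-Time Algorithm}\label{sec:poly}

This subsection is not needed for the main result. The argument above uses
only that $\bB$ is a sorted partition of $M^+$ satisfying~\eqref{eq:base},
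so other starting partitions can be substituted.

\begin{corollary}
Fix $\epsilon>0$. For restricted instances with rational costs, an
allocation that is EFX and $(1+\epsilon)$-MMS and has social cost at most
$2\cdot\OPT$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
We use two results on scheduling jobs on identical machines. The scheme of
Hochbaum and Shmoys~\cite{HS87} finds in polynomial time an $n$-partition
of $M^+$ whose largest cost is at most $1+\epsilon$ times the minimum
possible. The Nashification algorithm of Feldmann et al.~\cite{FGLMR03}
turns any partition, in polynomial time and without raising its largest
cost, into a pure Nash equilibrium. This means a partition $\bB$ with
$c(B_k)\le c(B_l)+c(e)$ for all $k,l$ and $e\in B_k$. Together they
give~\eqref{eq:base}, with the second condition relaxed to
$c(B_k)\le(1+\epsilon)\MMS_i$. Sort this partition, use it in
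Algorithm~\ref{alg:main}, and argue as in Section~\ref{sec:upper}.
\end{proof}

The polynomial-time guarantee stated in~\cite{LWZ26} is EFX with
$4/3$-MMS. The same substitution would improve it in their algorithm too.

\section{Conclusion and Open Problems}

For restricted additive chores, EFX and MMS follow from a standard
lexicographic rule and inequality~\eqref{eq:strip}. The optimal factor $2$
in social cost reflects the fact that a swap has two parties. We leave open
whether some equally natural objective, optimized over all allocations,
gives the three guarantees at once.

\end{document}
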